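\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\ep}{\varepsilon}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MW}{\mathcal{W}}
\newcommand{\MX}{\mathcal{X}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\err}{err}
\newcommand{\Select}{\texttt{Select}}
\newcommand{\Descend}{\texttt{SelectAndDescend}}

\title{A short proof of sample-efficient\\ private proper PAC learning}
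\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Golowich, Kumar and Manurangsi (STOC 2021) proved that $\tilde O(d^6)$ samples suffice to learn a class of Littlestone dimension $d$ properly and with approximate differential privacy. We give a short, elementary proof of their theorem, with the bound $\tilde O(d^2)$. Before seeing the data, our learner repeatedly takes near-unanimous majority votes, starting from the class. It selects one of the resulting functions with a single truncated exponential mechanism, and then returns to the class by repeatedly replacing a vote with a random voter. The proof needs neither irreducibility nor the Standard Optimal Algorithm, and it obtains properness from a union bound, without a minimax theorem.
\end{abstract}

\section{Introduction}
A classifier trained on personal records can reveal information about the people who supplied them. Differential privacy~\cite{DMNS06} limits this leakage, and the private PAC model~\cite{KLNRS08} asks how many additional examples the protection costs.

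Under approximate differential privacy, the learnable binary classes are exactly those whose Littlestone dimension $d$ is finite~\cite{ALMM19,BLM20b}. The first general learner~\cite{BLM20b} used a number of samples at least exponential in $d$. It was also \emph{improper}: its output could lie outside the class. Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM21} removed both drawbacks. For a class of Littlestone dimension $d$ and VC dimension $d_{\mathrm V}$, their main theorem (Theorems 1.1 and 6.4 of the arXiv version) gives an $(\ep,\delta)$-differentially private proper learner with error $\eta$, failure probability $\beta$, and sample complexity
\begin{equation}\label{eq:old}
O\left(\frac{d^5\, d_{\mathrm V}\,\log^2\frac{d}{\ep\delta\eta\beta}}{\ep\eta^2}\right).
\end{equation}

\subsection{Results}
We prove this theorem from four lemmas, each with a proof of a paragraph or two. Our bound implies \eqref{eq:old} for all values of the parameters. (Logarithms inside $O(\cdot)$ are read as being at least $1$.)

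\begin{theorem}[Private proper PAC learning; informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $\MF\subset\{-1,1\}^\MX$ have Littlestone dimension $d$, and let $\ep,\delta,\eta,\beta\in(0,1)$. There is an $(\ep,\delta)$-differentially private algorithm that takes
\[
n=O\left(\frac{d^2\log\frac{d}{\ep\eta\beta}+d\log\frac1\delta}{\ep\eta}\right)
\]
i.i.d.\ examples from any realizable distribution and returns a member of $\MF$ whose error is at most $\eta$ with probability at least $1-\beta$.
\end{theorem}

The proof quotes only the classical VC generalization bound and the closure of privacy under post-processing. It treats finite and infinite classes alike. The same algorithm is also an agnostic learner (Corollary~\ref{cor:agnostic}). The results on sanitization in~\cite{GGKM21} use such a learner only as a black box, in a reduction of Bousquet et al.~\cite{BLM20a}, so they too can be based on the present proof.

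\paragraph{Techniques: consensus}
A function is a \emph{consensus} of a finite family of hypotheses if, at every point, nearly all members of the family agree with it. Every large family of bounded Littlestone dimension has a subfamily with a consensus, and consensuses can be iterated at most $d$ times. We give each function a bonus for every round of consensus used to produce it. There can then be only a few nearly optimal functions, because many of them would have a consensus that beats the optimum. Private selection is easy when few candidates are nearly optimal.

\subsection{Related work}\label{sec:related}
\paragraph{Private learning by irreducibility}
The proof in~\cite{GGKM21} has two parts. The first splits the sample into blocks, decomposes the low-error hypotheses of each block along a tree to find \emph{irreducible} subclasses, and privately selects among the predictors that the Standard Optimal Algorithm (SOA) assigns to these subclasses. The second makes the output proper. It uses the minimax theorem, uniform convergence for the dual class, a second private selection and, for infinite classes, a topological argument. Lyu~\cite{Lyu26} streamlined the first part and improved its sample complexity to $\tilde O(d^5)$.

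\paragraph{Private learning by ranks}
The work closest to ours is that of Moran and Yan~\cite{MY26}, who obtain sample complexity $O(d\log d)$. This is better than our bound, and is matched by a lower bound of Stemmer and Tsfadia~\cite{ST26}; see also the characterization of Dharangutte and Sanyal~\cite{DS26}. Moran and Yan work with all locally realizable predictors, which need not belong to the class, and rank them by the Littlestone dimensions of their version spaces. They attach a witness set to each predictor and use the witnesses to build a candidate set greedily, within each labeling of the sample. They then sample a candidate according to its empirical fit plus a bonus proportional to its rank. To prove privacy, they construct maps between the candidate sets of neighboring samples and bound the number of preimages at each rank gap.

Several of our ingredients already appear in~\cite{MY26}. Our score has the same form as theirs, they use Lemma~\ref{lem:large} to count candidates, and Lemma~\ref{lem:drop} is the counterpart of their lemmas that overwhelming majorities raise rank and that predictors of high rank form a class of small dimension. Our simplification comes from three changes.
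\begin{enumerate}
\item We \emph{define} the levels by iterated majority votes. This removes local realizability and the rank, together with the lemmas about them.
\item We make the bonus for one level as large as the entire window of scores from which we sample. The candidates can then simply be the near-maximizers of the score. This removes the witnesses, the greedy construction, the maps and the preimage bounds, at the price of a factor of $d$.
\item Since every candidate is built from the class by votes, undoing the votes at random makes the learner proper. This replaces the second part of~\cite{GGKM21}.
\end{enumerate}

\paragraph{Good sets and private selection}
Families that have a consensus are essentially the \emph{good sets} in the stable regularity lemma of Malliaris and Shelah~\cite{MS14}, and Lemma~\ref{lem:large} is their extraction argument; see also~\cite{MM21}. Repeatedly adjoining the majority votes of good sets to a class was studied in~\cite{MMM25}. We discard the voters at each round, in the manner of the Cantor--Bendixson derivative. Restricting the exponential mechanism~\cite{MT07} to a few top-scoring candidates is a known route to approximate privacy~\cite{BNS13,CHS14}. Our selection step is a version of the one in the large margin mechanism of Chaudhuri et al.~\cite{CHS14}, in the easy case where the margin condition holds on every dataset. We prove everything that we use from these works.

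\subsection{Organization of the paper}
Section~\ref{sec:prelim} recalls the definitions and Section~\ref{sec:overview} explains the argument on an example. Section~\ref{sec:consensus} contains the two combinatorial lemmas. Section~\ref{sec:improper} privately selects an accurate function, and Section~\ref{sec:proper} turns it into a member of the class. Section~\ref{sec:conclusion} lists two questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{PAC learning}
A \emph{hypothesis} is a function $f:\MX\to\{-1,1\}$, and a \emph{dataset} is a sequence $S=((x_i,y_i))_{i=1}^n$ of elements of $\MX\times\{-1,1\}$. Let $M_S(f):=|\{i: f(x_i)\ne y_i\}|$ be the number of mistakes of $f$ on $S$. For a distribution $P$ on $\MX\times\{-1,1\}$, let $\err_P(f):=\Pr_{(x,y)\sim P}[f(x)\neq y]$. We call $P$ \emph{realizable} by a class $\MF$ if $\err_P(f)=0$ for some $f\in\MF$. As in~\cite{GGKM21}, we take $\MX$ and $\MF$ to be countable, so that no questions of measurability arise.

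\subsection{Differential privacy}
Two datasets of size $n$ are \emph{neighbors} if they differ in one entry. A randomized algorithm $A$ is \emph{$(\ep,\delta)$-differentially private} if $\Pr[A(S)\in E]\le e^\ep\Pr[A(T)\in E]+\delta$ for all neighbors $S,T$ and all sets $E$ of outputs. This property is preserved by \emph{post-processing}, that is, by applying to the output a randomized map that does not depend on the dataset.

\subsection{VC dimension and uniform convergence}
The VC dimension $\vc(\MF)$ is the largest size of a subset of $\MX$ on which $\MF$ realizes every labeling. In the following classical theorem, part (a) is the bound of~\cite[Appendix A3]{BEHW89} combined with the Sauer--Shelah lemma. Part (b), for which see~\cite[Theorem 6.8]{SB14}, is needed only for the agnostic corollary.

\begin{theorem}\label{thm:vc}
Let $\vc(\MF)=d_{\mathrm V}$, let $\eta,\beta\in(0,1)$, and let $S\sim P^n$ for an arbitrary distribution $P$.
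\begin{enumerate}[label=(\alph*)]
\item The probability that some $f\in\MF$ has both $\err_P(f)>\eta$ and $M_S(f)\le\eta n/2$ is at most $8(2n+1)^{d_{\mathrm V}}e^{-\eta n/16}$.
\item There is an absolute constant $C_0$ such that if $n\ge C_0(d_{\mathrm V}+\ln(2/\beta))/\eta^2$, then with probability at least $1-\beta/2$ every $f\in\MF$ has $|\err_P(f)-M_S(f)/n|\le\eta/4$.
\end{enumerate}
\end{theorem}

\subsection{Littlestone dimension}
Consider a complete binary tree in which each internal node is labeled by a point of $\MX$ and has outgoing edges labeled $-1$ and $1$. A hypothesis $f$ \emph{reaches} the leaf obtained by starting at the root and taking the edge $f(x)$ at each node labeled $x$. A class $\MH$ \emph{shatters} the tree if every leaf is reached by a member of $\MH$. The \emph{Littlestone dimension} $\Ldim(\MH)$ is the largest depth of a tree that $\MH$ shatters~\cite{Lit88}, with $\Ldim(\emptyset):=-1$. Thus $\Ldim(\MH)=0$ exactly when $|\MH|=1$, and $\vc(\MH)\le\Ldim(\MH)$ for nonempty $\MH$.

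\section{Proof overview}\label{sec:overview}
Both steps of the proof can be seen in the class of point functions on an infinite domain. Its members take the value $1$ at exactly one point.

\paragraph{Part 1: Few near-maximizers}
We would like to run the exponential mechanism on the hypotheses whose score is within some margin $B$ of the best. This is private if there are always at most $N$ such hypotheses and $B$ is about $\log(N/\delta)/\ep$. With the score $-M_S$, however, there is no such $N$: infinitely many point functions fit a dataset whose labels are all $-1$.

Now any large finite family of point functions has the constant $-1$ as a consensus. We admit this function as a candidate and give it a bonus of $B$. This pushes all the tied point functions out of the window. In a general class the new candidates may again be tied in large numbers, so we admit their consensuses with a bonus of $2B$, and so on. The Littlestone dimension drops at each round, so no bonus exceeds $dB$. We will get $\log N=\tilde O(d)$, so the selected function makes $\tilde O(d^2/\ep)$ more mistakes than the best member of the class.

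\paragraph{Part 2: Returning to the class}
If the constant $-1$ is selected, we output a random member of a large family of point functions fixed in advance. With high probability this changes no prediction on the dataset. In general we take at most $d$ such steps, one for each round of consensus.

\section{Consensus}\label{sec:consensus}
Fix a real number $k>2$.

\begin{defn}[Consensus]
Let $\MA$ be a finite set of at least two hypotheses. A hypothesis $g$ is a \emph{consensus} of $\MA$ if, for every $x\in\MX$, at most $|\MA|/k$ members of $\MA$ disagree with $g$ at $x$. For a class $\MH$, let $\MH'$ be the set of all $g\in\{-1,1\}^\MX$ that are a consensus of some such $\MA\subset\MH$.
\end{defn}

If $g$ is a consensus of $\MA$ and $f$ is drawn uniformly from $\MA$, then for any $x_1,\dots,x_t\in\MX$ the union bound gives
\begin{equation}\label{eq:agree}
\Pr\big[f(x_i)=g(x_i)\text{ for all }i\le t\big]\ \ge\ 1-t/k.
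\end{equation}

The first lemma limits how often consensuses can be iterated.

\begin{lemma}\label{lem:drop}
If $0\le\Ldim(\MH)<k/2$, then $\Ldim(\MH')<\Ldim(\MH)$.
\end{lemma}
\begin{proof}
Let $\ell=\Ldim(\MH)$, and suppose that $\MH'$ shatters a tree of depth $\ell$. Each leaf is reached by a consensus of some $\MA\subset\MH$. Apply \eqref{eq:agree} to the $\ell<k/2$ points on the path to that leaf. It shows that more than half of $\MA$, and hence at least two members of $\MH$, reach the leaf too. Label the leaf with a point where these two differ, and give it two children. Doing so at every leaf yields a tree of depth $\ell+1$ shattered by $\MH$, a contradiction.
\end{proof}

The second lemma finds a consensus in every large class.

\begin{lemma}[cf.~\cite{MS14,MY26}]\label{lem:large}
Let $\ell\ge0$ be an integer. If $\Ldim(\MH)\le\ell$ and $|\MH|>k^\ell$, then $\MH'\neq\emptyset$.
\end{lemma}
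\begin{proof}
By passing to a subset we may assume that $\MH$ is finite. We use induction on $\ell$. Since $|\MH|\ge2$, the case $\ell=0$ is vacuous. Let $\ell\ge1$. If the pointwise majority vote of $\MH$ (with ties broken arbitrarily) is a consensus of $\MH$, we are done. Otherwise there is a point $x$ for which both sets $\{f\in\MH:f(x)=b\}$, $b\in\{-1,1\}$, have more than $|\MH|/k>k^{\ell-1}$ members. One of the two has Littlestone dimension at most $\ell-1$, since otherwise $\MH$ would shatter a tree of depth $\ell+1$ with root $x$. Apply the inductive hypothesis to that set.
\end{proof}

\section{Improper private learner from consensus}\label{sec:improper}
In this section we privately select a function, not necessarily in the class, that makes few mistakes on the dataset. Fix a class $\MF$ with $1\le d:=\Ldim(\MF)<\infty$. (When $d=0$ there is nothing to learn.) Given $\ep,\delta,\beta\in(0,1)$ and a dataset size $n\ge1$, set
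\begin{equation}\label{eq:params}
k:=\frac{2dn}{\beta},\qquad N:=(d+1)k^d,\qquad B:=\frac2\ep\ln\frac{4N}{\delta}.
\end{equation}
Note that $k>2d$ and $k>n$.

\subsection{Building block: candidates and scores}
Let $\MF_0:=\MF$ and $\MF_{j+1}:=\MF_j'$. These classes do not depend on the dataset. By Lemma~\ref{lem:drop}, their dimension drops at every step until they are empty. Hence $\Ldim(\MF_j)\le d$ for all $j$, and $\MF_{d+1}=\emptyset$.

A \emph{candidate} is a pair $(g,j)$ with $g\in\MF_j$; its \emph{level} $j$ therefore lies in $\{0,\dots,d\}$. Its \emph{score} on a dataset $S$ of size $n$ is
\[
q_S(g,j):=jB-M_S(g).
\]
The score takes finitely many values, so it has a maximum $q_S^\star$ over all candidates. The \emph{window} of $S$ is the set of candidates
\[
\MW_S:=\{(g,j): q_S(g,j)>q_S^\star-B\}.
\]

\begin{lemma}\label{lem:window}
For every dataset $S$ of size $n$, we have $|\MW_S|\le N$.
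\end{lemma}
\begin{proof}
Otherwise, for some level $j$, the class $\MH=\{g:(g,j)\in\MW_S\}\subset\MF_j$ has more than $k^d$ members. By Lemma~\ref{lem:large}, some $\MA\subset\MH$ has a consensus $h$. Then $h\in\MF_{j+1}$, so $(h,j+1)$ is a candidate. Since $n<k$, \eqref{eq:agree} shows that some $g\in\MA$ agrees with $h$ on all points of $S$. Therefore
\[
q_S(h,j+1)=q_S(g,j)+B>q_S^\star,
\]
which is impossible.
\end{proof}

\subsection{Selection algorithm}
\begin{algo}[\Select]
On input $S$, output $(g,j)\in\MW_S$ with probability proportional to $\exp(\ep\, q_S(g,j)/2)$.
\end{algo}

\begin{lemma}\label{lem:select}
\Select{} is $(\ep,\delta)$-differentially private, and its output $(g,j)$ always satisfies
\[
M_S(g)<\min_{f\in\MF}M_S(f)+(d+1)B.
\]
\end{lemma}
\begin{proof}
For every $f\in\MF$ we have $jB-M_S(g)>q_S^\star-B\ge q_S(f,0)-B=-M_S(f)-B$. Since $j\le d$, this gives the bound on $M_S(g)$.

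For privacy, fix neighbors $S,T$, and let $p_S,p_T$ be the two output distributions. On the finite set $\MW_S\cup\MW_T$, let $\pi_S$ and $\pi_T$ be the distributions proportional to $\exp(\ep q_S/2)$ and $\exp(\ep q_T/2)$. Since $|q_S-q_T|\le1$, the weights and the normalizing constants each differ by a factor of at most $e^{\ep/2}$. So $\pi_S\le e^\ep\pi_T$ pointwise. By Lemma~\ref{lem:window} the set $\MW_T\setminus\MW_S$ has at most $N$ members, and each has $q_S\le q_S^\star-B$. Comparing them with a maximizer of $q_S$ gives
\[
\pi_S(\MW_T\setminus\MW_S)\le Ne^{-\ep B/2}=\delta/4.
\]
As $p_S$ is $\pi_S$ conditioned on $\MW_S$, the two are within total variation distance $\delta/4$. By symmetry, so are $p_T$ and $\pi_T$. Hence, for every set $E$ of candidates,
\[
p_S(E)\le\pi_S(E)+\frac\delta4\le e^\ep\pi_T(E)+\frac\delta4\le e^\ep p_T(E)+(e^\ep+1)\frac\delta4\le e^\ep p_T(E)+\delta.\qedhere
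\]
\end{proof}

\section{Proper private learner by random descent}\label{sec:proper}
For each candidate $(g,j)$ with $j\ge1$, fix a set $\MA_{g,j}\subset\MF_{j-1}$ of which $g$ is a consensus. These sets exist by the definition of $\MF_j$, and we choose them independently of the dataset.

\begin{algo}[\Descend]
On input $S$:
\begin{enumerate}
\item Let $(g,j)$ be the output of \Select{} on $S$.
\item While $j\ge1$, draw $f$ uniformly from $\MA_{g,j}$ and replace $(g,j)$ with $(f,j-1)$.
\item Output $\hat f:=g$, which belongs to $\MF_0=\MF$.
\end{enumerate}
\end{algo}

\begin{proposition}[Private empirical risk minimization]\label{prop:erm}
\Descend{} is $(\ep,\delta)$-differentially private. On every dataset $S$ of size $n$, with probability at least $1-\beta/2$,
\[
M_S(\hat f)<\min_{f\in\MF}M_S(f)+(d+1)B.
\]
\end{proposition}
\begin{proof}
Steps 2 and 3 are post-processing. By \eqref{eq:agree}, each iteration of Step 2 changes a prediction on $S$ with probability at most $n/k=\beta/(2d)$. There are at most $d$ iterations, so with probability at least $1-\beta/2$ none of them changes $M_S(g)$. Both claims now follow from Lemma~\ref{lem:select}.
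\end{proof}

It remains to choose $n$.

\begin{theorem}[Private proper PAC learning]\label{thm:main}
Let $\MF$ have Littlestone dimension $d\ge1$, let $\ep,\delta,\eta,\beta\in(0,1)$, and let
\begin{equation}\label{eq:n}
n\ \ge\ \frac{500}{\ep\eta}\left(d^2\ln\frac{ed}{\ep\eta\beta}+d\ln\frac1\delta\right).
\end{equation}
Then \Descend{} is an $(\ep,\delta)$-differentially private algorithm from $(\MX\times\{-1,1\})^n$ to $\MF$. For every realizable $P$, its output on $S\sim P^n$ satisfies $\err_P(\hat f)\le\eta$ with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
Privacy was shown in Proposition~\ref{prop:erm}. We first check that \eqref{eq:n} implies
\begin{equation}\label{eq:enough}
16\,dB\le\eta n.
\end{equation}
Put $\Lambda:=\ln\frac{ed}{\ep\eta\beta}+\frac1d\ln\frac1\delta\ge1$, so that $n=Cd^2\Lambda/(\ep\eta)$ for some $C\ge500$. Then $k=C\Lambda\cdot 2d^3/(\ep\eta\beta)$, whence $\ln k\le\ln C+4\Lambda$. Using $\ln(4(d+1))\le3d$ and $\ln(1/\delta)\le d\Lambda$, we get
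\[
B\le\frac2\ep\big(3d+d\ln C+5d\Lambda\big)\le\frac{2(8+\ln C)\,d\Lambda}{\ep}.
\]
Since $32(8+\ln C)\le C$ for all $C\ge500$, this proves \eqref{eq:enough}.

As $P$ is realizable, $\min_{f\in\MF}M_S(f)=0$ almost surely. By Proposition~\ref{prop:erm} and \eqref{eq:enough}, with probability at least $1-\beta/2$ we have $M_S(\hat f)<(d+1)B\le\eta n/2$. By Theorem~\ref{thm:vc}(a) and \eqref{eq:enough}, the probability that some $f\in\MF$ with $M_S(f)\le\eta n/2$ has $\err_P(f)>\eta$ is at most
\[
8(2n+1)^de^{-B}\le\frac{8(2n+1)^d}{(4N)^2}\le\frac12\left(\frac{2n+1}{k^2}\right)^d\le\frac\beta2 .
\]
A union bound over the two failure events completes the proof.
\end{proof}

Proposition~\ref{prop:erm} does not assume realizability, so the agnostic case needs no further reduction.

\begin{corollary}[Agnostic private proper PAC learning]\label{cor:agnostic}
Suppose that $n$ satisfies \eqref{eq:n} and $n\ge C_0(\vc(\MF)+\ln(2/\beta))/\eta^2$. Then for every distribution $P$, the output $\hat f\in\MF$ of \Descend{} on $S\sim P^n$ satisfies $\err_P(\hat f)\le\inf_{f\in\MF}\err_P(f)+\eta$ with probability at least $1-\beta$.
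\end{corollary}
\begin{proof}
By Proposition~\ref{prop:erm} and \eqref{eq:enough}, with probability at least $1-\beta/2$ the empirical error $M_S(\hat f)/n$ is within $\eta/2$ of the minimum over $\MF$. By Theorem~\ref{thm:vc}(b), with probability at least $1-\beta/2$ all empirical errors in $\MF$ are within $\eta/4$ of the true errors. When both events hold, the excess error is at most $\eta/2+2\cdot\eta/4=\eta$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
We have derived sample-efficient private proper learning from two facts about Littlestone classes: large families contain a subfamily with a consensus, and taking consensuses lowers the dimension. The argument suggests two questions.
\begin{enumerate}
\item \textbf{A nearly linear bound by the same route.} We lose one factor of $d$ in the width of the window and another in the number of levels. Moran and Yan~\cite{MY26} avoid multiplying the two by pruning their candidates more carefully. Is there a score for which plain truncation achieves their bound?
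\item \textbf{Efficient special cases.} Our argument concerns only sample complexity. For which natural classes can one sample efficiently from the window $\MW_S$ and from the sets $\MA_{g,j}$?
\end{enumerate}

\end{document}
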